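# Consistency under adaptive threshold sampling without convergent thresholds

Claude

*Autonomous unpublished manuscript*

**Abstract.** Ting showed that M-estimators remain consistent under adaptive threshold sampling when the rescaled thresholds converge and lie in a fixed VC class. We remove both requirements. An item's threshold may depend arbitrarily on the data and on all earlier priorities, and may depend on later priorities through $V$ monotone tests. For bounded $V$, we give a necessary and sufficient condition for the estimated objective to converge uniformly over every Glivenko–Cantelli class. At sample size $k$, the worst-case error of a regular M-estimator has exact order $V^{1/2}k^{-1/4}$. Consistency holds when $V=o(\sqrt k)$ and can fail when $V$ has order $\sqrt k$. An extension to heuristic thresholds contains Ting's theorem.

## 1 Introduction

A sampler with limited memory has to revise its sampling probabilities as a stream is read. In adaptive threshold sampling [16], each item receives a random priority and is kept if that priority falls below a threshold computed from the data and the priorities. The analyst then weights the sample as though the thresholds had been fixed.

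The main asymptotic result of Ting [16, Theorem 10] justifies this practice for M-estimators. It assumes that the thresholds belong to a fixed VC class and converge after rescaling. It also assumes a linear expansion of the priority distributions at zero, and a bounded class of objective functions with a finite uniform entropy integral.

These conditions exclude natural samplers. If a few items are kept from each of many overlapping groups, the thresholds never settle and their number grows with the data. If sampling weights are learned from earlier sampled items, the thresholds need not be a simple function of the data point.

We show that a condition on how a threshold depends on *later* priorities is enough. We measure this dependence by a number $V$, the forward complexity. Every monotone rule and every sequential rule has $V=1$. Our contributions are as follows.

- We prove uniform convergence of the objective over every Glivenko–Cantelli class, and hence consistency. The thresholds need not converge, lie in a small class, or share a scale. For bounded $V$ and nonatomic data, our one condition on the sampling rate is also necessary for uniform convergence (Theorem 1).
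- We extend the result to heuristic thresholds that depend on the item's own priority. This includes Ting's theorem (Theorem 5 and Section 5.1).
- We prove the rate $V^{1/2}k^{-1/4}$ and a matching lower bound in probability for all $1\le V\le\sqrt k$ (Theorems 7 and 8).

### 1.1 Related work

Variance bounds for priority sampling [7], combined bottom-$k$ sketches [4], multi-objective samples [3] and Theta sketches [6] are derived from vanishing covariances between weights. Ting's substitutability [16] extends such identities to all degrees. Our rules can have correlated weights, as Section 5.2 shows.

Han and Wellner [9] studied uniform laws and M-estimation for general survey designs. Their assumptions were recently corrected [5, 8]. The corrected theorem in [8] uses the true inclusion probabilities, requires them to be bounded away from zero, and requires a coefficient of conditional dependence to vanish. Here the weights use random thresholds, and the sample may grow arbitrarily slowly. M-estimation under purely sequential adaptation is treated by martingale methods in [19]. Sums whose terms are centered in their own coordinate but depend on the others also arise for Poisson hulls [10] and for experiments with interference [13].

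Several of our tools are borrowed. Lemma 2 is a continuous form of the classical influence bound for monotone Boolean functions [12, Chapter 2]. Lemma 3 combines the exponential weights potential [2] with the idea of deriving maximal inequalities from stability [14]. Transferring a uniform law through blocks of fixed size is in the spirit of [11]. The lower bound adapts Talagrand's random DNF [15].

## 2 Sampling design and estimation

### 2.1 Thresholds and weights

Let $X_1,\dots,X_n$ be i.i.d. with law $P$ on a standard Borel space. Given the data, the priorities $R_i$ are independent with continuous distribution functions $F(\cdot\mid X_i)$. Item $i$ is sampled if $R_i<T_i$. Set
$$U_i=F(R_i\mid X_i),\qquad \pi_i=F(T_i\mid X_i).$$
The $U_i$ are i.i.d. uniform and independent of the data. Almost surely, item $i$ is sampled exactly when $U_i<\pi_i$. We therefore call the $U_i$ the priorities. A *rule* is a collection of Borel functions $\pi_i\in[0,1]$ of the data and of $U$.

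Let $w(u,p)=1(u<p)/p$, with $w(u,0)=0$. The Horvitz–Thompson weights and empirical measure are
$$W_i=w(U_i,\pi_i),\qquad \hat P_n=\frac1n\sum_{i=1}^nW_i\delta_{X_i}.$$
For $0<p\le q\le1$,
$$\int_0^1w(u,p)\,du=1,\qquad \int_0^1|w(u,p)-w(u,q)|\,du=2\Big(1-\frac pq\Big)\le2\log\frac qp.\tag{1}$$

### 2.2 Leave-one-out rules

A rule is *leave-one-out* if $\pi_i$ does not depend on $U_i$. Ting's recalibration, which replaces $\pi_i$ by its infimum over $U_i$, produces such a rule. A rule is 1-substitutable in the sense of [16] if recalibration leaves the thresholds of sampled items unchanged. It then has the same weights as its recalibration, so it can be treated as leave-one-out.

### 2.3 Forward complexity

Call a Borel subset of a cube *monotone* if its indicator is nondecreasing in some coordinates and nonincreasing in all the others.

**Definition.** A leave-one-out rule has *forward complexity at most $V$*, where $V\ge1$, if the following holds. For all data, all $i$ and $s$, and all values of $u_1,\dots,u_{i-1}$, the set
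$$\{(u_{i+1},\dots,u_n):\pi_i>s\}$$
is a Boolean combination of at most $V$ monotone sets.

There is no restriction on the dependence on the data or on earlier priorities. Sequential rules, which ignore later priorities, have $V=1$. So does the recalibration of any nondecreasing rule, including any nesting of minima and maxima of bottom-$k$ thresholds.

The bound $V$ is preserved when further priorities are frozen. It is also preserved when each $\pi_i$ is clipped to an interval or multiplied by a positive function of the data.

### 2.4 Function classes

All function classes are assumed pointwise measurable, meaning that every member is a pointwise limit of a sequence from a fixed countable subclass. Write $\|\mu\|_{\mathcal F}=\sup_{f\in\mathcal F}|\mu f|$, and let $P_n$ be the empirical measure of the full data. We call $\mathcal F$ *Glivenko–Cantelli* if it has an integrable envelope $\bar f$ and $\mathbb E\|P_n-P\|_{\mathcal F}\to0$. Given the envelope, this is equivalent to convergence in probability.

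An M-estimator maximizes $\hat J_n(\theta)=\hat P_nf_\theta$ in order to estimate the maximizer $\theta_0$ of $J(\theta)=Pf_\theta$.

## 3 Asymptotic behavior

### 3.1 Basic overview

Two weights can be correlated only if each item's priority affects the other item's threshold. It is therefore enough to control one direction, the effect of later items on earlier ones.

If about $k$ priorities are small enough to be sampled, a typical one changes a given monotone test with probability $O(k^{-1/2})$. This suggests a squared error of order $V/\sqrt k$. The same reasoning applies to thresholds that are $2^\ell$ times larger, with $2^\ell k$ in place of $k$. The errors from different scales are then summable, so no upper bound on the thresholds is needed.

### 3.2 Technical overview

Let $I$ be uniform on $[n]=\{1,\dots,n\}$ and independent of everything else. Our main result is the following.

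**Theorem 1.** *For each $n$, let $\pi$ be a leave-one-out rule with forward complexity at most $V_n$.*

*(i) Suppose that*
$$n\pi_I/V_n^2\to\infty\quad\text{in probability}.\tag{2}$$
*Then*
$$\|\hat P_n-P\|_{\mathcal F}\xrightarrow{p}0\quad\text{for every Glivenko–Cantelli class }\mathcal F.\tag{3}$$
*In particular, suppose $\{f_\theta\}$ is Glivenko–Cantelli and $\sup_{d(\theta,\theta_0)\ge\epsilon}J(\theta)<J(\theta_0)$ for every $\epsilon>0$. Then every $\hat\theta_n$ with $\hat J_n(\hat\theta_n)\ge\hat J_n(\theta_0)-o_p(1)$ is consistent.*

*(ii) Conversely, suppose $P$ is nonatomic and $\hat P_n(A)\xrightarrow{p}P(A)$ for each measurable set $A$. Then $n\pi_I\to\infty$ in probability. Hence (2) and (3) are equivalent when $P$ is nonatomic and $V_n$ is bounded.*

Part (ii) concerns the objective. An individual maximizer can be consistent even when its objective is not.

The proof, completed in Section 4.4, has three steps. We first prove a maximal inequality at one threshold scale that remains valid when some priorities are frozen. We then use it to control products of $d$ weights across all scales. This shows that $d$ draws from the weighted sample behave like $d$ draws from $P$, which transfers the Glivenko–Cantelli property.

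## 4 Empirical processes

In Sections 4.1–4.3 the data are fixed, and expectations are over the priorities.

### 4.1 The influence of a priority

Fix $t\in(0,1]$. Let $\xi,\xi'$ be further independent uniform variables, and let $U^{i\to u}$ denote $U$ with coordinate $i$ replaced by $u$. Define
$$\operatorname{Inf}_i(G)=\mathbb E\,\big|G(U^{i\to t\xi})-G(U^{i\to t\xi'})\big|.$$

**Lemma 2.** *Suppose $G$ takes values in an interval of length at most $1$, and each set $\{G>y\}$ is a Boolean combination of at most $V$ monotone sets. Then $\big(\sum_i\operatorname{Inf}_i(G)^2\big)^{1/2}\le V/\sqrt t$.*

*Proof.* For a nondecreasing function $g$ on $[0,1]$,
$$\mathbb E|g(\xi)-g(\xi')|=\mathbb E\big[\operatorname{sign}(\xi-\xi')(g(\xi)-g(\xi'))\big]=2\,\mathbb E[(2\xi-1)g(\xi)].$$
The sign is reversed for nonincreasing $g$. The variables
$$\phi_i=\sqrt{3/t}\,(2U_i/t-1)\,1(U_i<t)$$
are centered and orthonormal. For a monotone set $A$, the identity above gives $\operatorname{Inf}_i(1_A)=2|\mathbb E\,1_A\phi_i|/\sqrt{3t}$. By Bessel's inequality,
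$$\sum_i\operatorname{Inf}_i(1_A)^2\le\frac4{3t}\operatorname{Var}(1_A)\le\frac1t.$$
A Boolean combination changes only if one of its constituents changes. The vector of influences of $1(G>y)$ therefore has Euclidean norm at most $V/\sqrt t$. Finally, $\operatorname{Inf}_i(G)=\int\operatorname{Inf}_i(1(G>y))\,dy$, and Minkowski's inequality completes the proof. ∎

### 4.2 A maximal inequality at one scale

In this subsection and the next, the rule is leave-one-out, has forward complexity at most $V$, and satisfies $\pi_i\ge p=k/n$ with $1\le k\le n$. Write
$$r=V^{1/2}k^{-1/4}.$$
Let $s_\ell=\min(1,2^\ell p)$ for $0\le\ell\le\ell_*$, where $\ell_*$ is the first index with $s_\ell=1$. Note that $ns_\ell\ge\max(1,2^{\ell-1}k)$. Define
$$W_i^{(\ell)}=w(U_i,\min(\pi_i,s_\ell)),\qquad W_i^{(-1)}=1,\qquad Y_i^{(\ell)}=W_i^{(\ell)}-W_i^{(\ell-1)}.$$
Then $W_i-1=\sum_{\ell=0}^{\ell_*}Y_i^{(\ell)}$.

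**Lemma 3.** *Let $\mathcal A\subset\mathbb R^n$ consist of $N$ vectors, each satisfying $|a_i|\le e_i$ for all $i$. For every $\Gamma\subset[n]$ and every $0\le\ell\le\ell_*$,*
$$\mathbb E\bigg[\max_{a\in\mathcal A}\Big|\frac1n\sum_{i\notin\Gamma}a_iY_i^{(\ell)}\Big|\ \bigg|\ U_\Gamma\bigg]\le6\cdot2^{-\ell/4}\,r\,\sqrt{\log(2N)}\ \frac{\|e\|_2}{\sqrt n}.$$

*Proof.* Freeze $U_\Gamma$ and set $a_i=e_i=0$ for $i\in\Gamma$. Indices in influence sums below lie outside $\Gamma$. Put $t=s_\ell$ and $Y_i=Y_i^{(\ell)}$.

First let $\ell\ge1$. Let $q_i$ be $\pi_i$ clipped to $[s_{\ell-1},s_\ell]$, so that
$$Y_i=w(U_i,q_i)-w(U_i,s_{\ell-1}).$$
This variable has mean zero given the other priorities, and $|Y_i|\le(2/t)1(U_i<t)$. Thus $\mathbb EY_i^2\le4/t$, and for every bounded $G$,
$$|\mathbb E\,Y_iG|=\big|\mathbb E\,Y_i\big(G(U)-G(U^{i\to t\xi'})\big)\big|\le2\operatorname{Inf}_i(G).\tag{4}$$

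For $i>j$, integrating over $U_j$ with (1) gives $\operatorname{Inf}_i(Y_j)\le2\operatorname{Inf}_i(\log q_j)$. Once $U_1,\dots,U_j$ are frozen, Lemma 2 applies to $\log q_j$. Averaging over these priorities and using Minkowski's inequality,
$$\Big(\sum_{i>j}\operatorname{Inf}_i(Y_j)^2\Big)^{1/2}\le\frac{2V}{\sqrt t}.\tag{5}$$

Let $\mathcal A'=\mathcal A\cup(-\mathcal A)$. For $\beta>0$, define
$$\Phi_i=\frac1\beta\log\sum_{a\in\mathcal A'}\exp\Big(\beta\sum_{j\le i}a_jY_j\Big).$$
Let $\nu_i$ be the probability distribution on $\mathcal A'$ proportional to $\exp(\beta\sum_{j<i}a_jY_j)$, and let $G_i$ be the mean of $a_i$ under $\nu_i$. Hoeffding's lemma, applied under $\nu_i$, gives the pointwise bound
$$\Phi_i-\Phi_{i-1}\le G_iY_i+\tfrac12\beta e_i^2Y_i^2.$$
The variable $G_i$ is a function of $(Y_j)_{j<i}$ alone, and
$$|\partial G_i/\partial Y_j|=\beta|\operatorname{Cov}_{\nu_i}(a_i,a_j)|\le\beta e_ie_j.$$
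By (4), $\mathbb E\,G_iY_i\le2\beta e_i\sum_{j<i}e_j\operatorname{Inf}_i(Y_j)$. Only influences of later items on earlier ones appear. Summing over $i$, and using Cauchy–Schwarz with (5), gives
$$\mathbb E\Phi_n\le\frac{\log(2N)}\beta+\frac{2\beta\|e\|_2^2}t+\frac{4\beta V\|e\|_1\|e\|_2}{\sqrt t}\le\frac{\log(2N)}\beta+6\beta V\|e\|_2^2\sqrt{\frac nt}.\tag{6}$$
The last step uses $\|e\|_1\le\sqrt n\|e\|_2$ and $nt\ge1$.

For $\ell=0$, the $Y_i=w(U_i,p)-1$ are independent and centered, with variance at most $1/t$. Then $\mathbb E\,G_iY_i=0$, and (6) holds again.

Now $\max_{a\in\mathcal A}|\sum_ia_iY_i|\le\Phi_n$. Optimizing over $\beta$ and dividing by $n$ gives the bound
$$2\sqrt{6V\log(2N)}\,(nt)^{-1/4}\,\|e\|_2/\sqrt n.$$
The claim follows from $nt\ge2^{\ell-1}k$. ∎

### 4.3 Approximate threshold substitution

Let $\Lambda_d$ be the set of ordered $d$-tuples of distinct indices. For $\lambda\in\Lambda_d$, write $W_\lambda=\prod_{i\in\lambda}W_i$. Part (b) below shows that adaptive thresholds can be used in polynomial estimators of any degree without substitutability.

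**Theorem 4.** *Under the assumptions of Section 4.2, the following hold.*

*(a) For $\mathcal A$ and $e$ as in Lemma 3,*
$$\mathbb E\max_{a\in\mathcal A}\Big|\frac1n\sum_ia_i(W_i-1)\Big|\le38\,r\sqrt{\log(2N)}\ \frac{\|e\|_2}{\sqrt n}.$$

*(b) There is a constant $C_d$, depending only on $d$, such that for every $h:\Lambda_d\to[-1,1]$,*
$$\mathbb E\Big|\frac1{n^d}\sum_{\lambda\in\Lambda_d}h(\lambda)(W_\lambda-1)\Big|\le C_d\,r.$$

*Proof.* For (a), sum Lemma 3 over $\ell$ with $\Gamma=\emptyset$.

For (b), write $\lambda=(i_1,\dots,i_d)$ and telescope:
$$W_\lambda-1=\sum_{\ell=0}^{\ell_*}\sum_{m=1}^dY_{i_m}^{(\ell)}\prod_{v<m}W_{i_v}^{(\ell)}\prod_{v>m}W_{i_v}^{(\ell-1)}.$$
Both $W_j^{(\ell)}$ and $W_j^{(\ell-1)}$ lie between $0$ and
$$H_j=1+\frac{1(U_j<s_\ell)}{\max(U_j,p)}.$$
This bound depends on $U_j$ alone, and $\mathbb EH_j=2+\log(s_\ell/p)\le2+\ell$.

Fix $\ell$, $m$, and all entries of $\lambda$ except $i_m$. Let $\Gamma$ be the set of fixed entries. The corresponding sum over $i_m$ has absolute value at most
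$$\prod_{j\in\Gamma}H_j\cdot\Big|\sum_{i\notin\Gamma}a_iY_i^{(\ell)}\Big|,$$
where $a_i\in[-1,1]$ is the value of $h$ when $i_m=i$. Condition on $U_\Gamma$ and apply Lemma 3 with $N=1$. The expectation is at most $6n(2+\ell)^{d-1}2^{-\ell/4}r$. There are at most $n^{d-1}$ choices of the fixed entries, so (b) holds with
$$C_d=6d\sum_{\ell\ge0}(2+\ell)^{d-1}2^{-\ell/4}.\qquad∎$$

### 4.4 Uniform convergence of the objective

*Proof of Theorem 1.* **(i)** By (2), we can choose $k_n$ with $k_n/V_n^2\to\infty$ and $\Pr(n\pi_I<k_n)\to0$. Eventually $1\le k_n\le n$.

Replace $\pi_i$ by $\max(\pi_i,k_n/n)$. Integrating each term over its own priority shows that this changes $\hat P_n$, in expected $\|\cdot\|_{\mathcal F}$ norm, by at most
$$2\,\mathbb E\big[\bar f(X_I)\,1(n\pi_I<k_n)\big].$$
This tends to zero because $X_I\sim P$ and $P\bar f<\infty$. We may therefore assume $\pi_i\ge k_n/n$. Theorem 4 then applies conditionally on the data, with $r_n=V_n^{1/2}k_n^{-1/4}\to0$. In particular, $M:=\hat P_n1\xrightarrow{p}1$.

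Fix $d$ and $K$. Define
$$h(x_1,\dots,x_d)=\Big\|\frac1d\sum_{v=1}^d\delta_{x_v}-P\Big\|_{\mathcal F},\qquad\gamma_d=P^{\otimes d}h,\qquad g=\bar f+P\bar f.$$
The Glivenko–Cantelli property says that $\gamma_d\to0$. Since $h\le d^{-1}\sum_vg(x_v)$,
$$h\le(h\wedge K)+\frac1d\sum_v(g(x_v)-K)_+.$$
Work on the event $E_n=\{M\ge2^{-1/d}\}$, whose probability tends to one, and put $Q=\hat P_n/M$. Jensen's inequality gives $\|Q-P\|_{\mathcal F}\le Q^{\otimes d}h$.

A draw from $Q$ selects index $i$ with probability $W_i/(nM)\le2/k_n$. The chance that $d$ independent draws repeat an index is thus at most $d^2/k_n$. Hence, on $E_n$,
$$\|Q-P\|_{\mathcal F}\le\frac2{n^d}\sum_{\lambda\in\Lambda_d}W_\lambda\,(h\wedge K)(X_\lambda)+\frac{Kd^2}{k_n}+2\hat P_n(g-K)_+.\tag{7}$$
By Theorem 4(b), the first term has expectation at most $2\gamma_d+2KC_dr_n$. By (1), the last term has expectation $2P(g-K)_+$. Therefore
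$$\limsup_n\mathbb E\big[\|Q-P\|_{\mathcal F}\,;E_n\big]\le2\gamma_d+2P(g-K)_+.$$
Since $d$ and $K$ are arbitrary, $\|Q-P\|_{\mathcal F}\xrightarrow{p}0$. Now (3) follows from
$$\|\hat P_n-P\|_{\mathcal F}\le M\|Q-P\|_{\mathcal F}+|M-1|P\bar f.$$
For the estimator, $J(\theta_0)-J(\hat\theta_n)\le2\sup_\theta|\hat J_n(\theta)-J(\theta)|+o_p(1)=o_p(1)$. The separation condition gives consistency.

**(ii)** Fix $K$. Partition the data space into finitely many sets of $P$-measure less than $1/(2K)$. With probability tending to one, each has $\hat P_n$-measure less than $1/K$. On that event no sampled item has $n\pi_i\le K$, since such an item alone has mass at least $1/K$. As $\hat P_n1\xrightarrow{p}1$, it follows that
$$\frac1n\sum_iW_i\,1(n\pi_i>K)\xrightarrow{p}1.$$
By (1), the left side has expectation $\Pr(n\pi_I>K)$. Fatou's lemma shows that this probability tends to one. ∎

### 4.5 Heuristic thresholds

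We now allow a threshold to depend on the item's own priority. Call a sequence of rules *admissible* if it satisfies the hypotheses of Theorem 1(i).

**Theorem 5.** *Let $\pi'$ be an arbitrary sequence of rules, and let $B<\infty$. Suppose that for each $\epsilon>0$ there are finitely many admissible sequences $\pi^a$ and measurable functions $b_a$, with $1\le b_a\le B$ and $Pb_a\le1+\epsilon$, such that*
$$\liminf_n\Pr\big(\text{for some }a,\ \ \pi_i^a\le\pi_i'\le b_a(X_i)\pi_i^a\ \text{ for all }i\big)\ge1-\epsilon.$$
*Then the conclusions of Theorem 1(i) hold for $\pi'$.*

*Proof.* The rules $\pi_i^{a+}=\min(1,b_a(X_i)\pi_i^a)$ are also admissible. When the displayed inequalities hold for $a$, both $W_i'$ and $W_i^a$ lie between $W_i^a/b_a(X_i)$ and $b_a(X_i)W_i^{a+}$. Hence
$$\|\hat P_n'-P\|_{\mathcal F}\le\|\hat P_n^a-P\|_{\mathcal F}+\hat P_n^{a+}(b_a\bar f)-\hat P_n^a(\bar f/b_a).$$
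By Theorem 1, the right side converges in probability, simultaneously for the finitely many $a$. For any $K$, its limit satisfies
$$P[(b_a-1/b_a)\bar f]\le2P[(b_a-1)\bar f]\le2K\epsilon+2B\,P[\bar f\,1(\bar f>K)].$$
Let $\epsilon\to0$ and then $K\to\infty$. ∎

A class has *finite brackets* if, for every $\epsilon>0$, it is covered by finitely many sets $\{t:t^-\le t\le t^+\}$ with $P(t^+-t^-)\le\epsilon$.

**Corollary 6.** *Let $\pi$ be admissible. Let $\mathcal H$ have finite brackets and take values in $[\alpha,\beta]\subset(0,\infty)$. Suppose that, with probability tending to one,*
$$\pi_i'=\min\big(1,(1+\eta_i)\,t_n(X_i)\,\pi_i\big)\quad\text{for all }i,$$
*where $\max_i|\eta_i|\xrightarrow{p}0$ and $t_n\in\mathcal H$ depends arbitrarily on the data and the priorities. Then the conclusions of Theorem 1(i) hold for $\pi'$.*

*Proof.* Take brackets $[t_a^-,t_a^+]$ of width $\delta\le1/2$, clipped to $[\alpha,\beta]$. Apply Theorem 5 with
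$$\pi_i^a=\min\big(1,(1-\delta)t_a^-(X_i)\pi_i\big),\qquad b_a=\frac{(1+\delta)t_a^+}{(1-\delta)t_a^-}.$$
Here $b_a\le3\beta/\alpha$ and $Pb_a\le1+O(\delta)$. ∎

### 4.6 Rate of convergence

**Theorem 7.** *Consider leave-one-out rules with forward complexity at most $V_n$. Suppose $\Pr(\min_i\pi_i\ge k_n/n)\to1$ and $r_n=V_n^{1/2}k_n^{-1/4}\to0$. Let the parameter lie in $\mathbb R^q$, and suppose that near $\theta_0$,*
$$|f_\theta-f_{\theta'}|\le L\,\|\theta-\theta'\|,\qquad J(\theta_0)-J(\theta)\ge c\|\theta-\theta_0\|^2,$$
*where $PL^2<\infty$ and $c>0$. Then every consistent $\hat\theta_n$ with $\hat J_n(\hat\theta_n)\ge\hat J_n(\theta_0)$ satisfies $\|\hat\theta_n-\theta_0\|=O_p(r_n)$.*

*Proof.* We may replace $\pi_i$ by $\max(\pi_i,k_n/n)$. For a class $\mathcal G$ of $N$ functions with envelope $\bar g$, symmetrization gives $\mathbb E\|P_n-P\|_{\mathcal G}\le2\sqrt{2\log(2N)P\bar g^2/n}$. Combining this with Theorem 4(a) and $n^{-1/2}\le r_n$,
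$$\mathbb E\|\hat P_n-P\|_{\mathcal G}\le41\,r_n\sqrt{\log(2N)\,P\bar g^2}.\tag{8}$$

We now use standard chaining and peeling [17]. For small $\delta$, take $2^{-j}\delta$-nets of the parameters within distance $\delta$ of $\theta_0$. They can be chosen with at most $(3\cdot2^j)^q$ points, starting from $\{\theta_0\}$. Link each point to a nearest point of the preceding net. The differences of functions along links at stage $j$ have envelope $2^{1-j}\delta L$. Summing (8) over $j$, and using continuity in $\theta$,
$$\mathbb E\sup_{\|\theta-\theta_0\|\le\delta}|(\hat P_n-P)(f_\theta-f_{\theta_0})|\le Cr_n\delta,$$
where $C$ depends only on $q$ and $PL^2$.

Suppose $2^{j-1}r_n<\|\hat\theta_n-\theta_0\|\le2^jr_n$, with this shell inside the given neighborhood. Then the supremum for $\delta=2^jr_n$ is at least $c4^{j-1}r_n^2$. By Markov's inequality, this has probability at most $4C2^{-j}/c$. Sum over $j\ge j_0$, use consistency for the remaining shells, and let $j_0\to\infty$. ∎

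### 4.7 A matching lower bound

Both the rate and the factor $V_n^2$ in (2) are optimal, even for estimating a mean.

**Theorem 8.** *There are absolute constants $c,k_0>0$ with the following property. Let $P$ be uniform on $\{-1,1\}$ and $f_\theta(x)=-(x-\theta)^2$ for $\theta\in[-1,1]$, so that $\theta_0=0$. For all $k\ge k_0$, $n\ge2k$ and integers $1\le V\le\sqrt k$, there is a leave-one-out rule with values in $\{k/n,2k/n\}$ and forward complexity at most $V$ such that*
$$\Pr\big(|\hat\theta_n|\ge c\,V^{1/2}k^{-1/4}\big)\ge c.$$
*For $V=1$ the rule is nondecreasing.*

Taking $V=\lfloor\sqrt k\rfloor$ gives an inconsistent estimator, although the objective is estimated without bias.

In the construction, a group of about $V\sqrt k$ items has its weights doubled when all of its priorities are small. The number of such groups is Poisson, and its fluctuations produce the error.

*Proof.* **The rule.** Put $p=k/n$, $g=\lceil V/2\rceil$ and $m=\lceil g\sqrt k/8\rceil$. For large $k$, we have $m\le g\sqrt k/4$ and $m\le k/7$. Let
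$$S=\{i:X_i=1,\ U_i<p\},\qquad N=|S|.$$
Divide $\mathcal R=[k/2-\sqrt k,\,k/2+\sqrt k]$ into $g$ windows of length $2\sqrt k/g\ge2$. Choose an integer $n_v$ in window $v$. Then extend the outer windows so that the windows partition $\mathbb R$.

For each $v$, draw a family $\mathcal G_v$ of groups. Each $m$-subset of $[n]$ is included an independent Poisson number of times, with mean $e^2(k/m)\big/\binom{n_v}m$.

For item $i$, let $v$ be the window containing $|S\cup\{i\}|$. Set $\pi_i=p$ if some $A\in\mathcal G_v$ has $i\in A$ and $A\setminus\{i\}\subset S$. Otherwise set $\pi_i=2p$.

For any realization of the families, this rule is leave-one-out. It uses $g-1$ monotone tests to find the window and one for each family, so its forward complexity is at most $2g-1\le V$. It is nondecreasing when $g=1$.

**The groups inside $S$.** By Chebyshev's inequality, $N\in\mathcal R$ with probability at least $1/2$. Fix data and priorities with this property, so that only the families are random. All items of $S$ use the window $v$ that contains $N$. The number $L$ of groups of $\mathcal G_v$ inside $S$ is Poisson with mean
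$$\mu=e^2\,\frac km\,\binom Nm\Big/\binom{n_v}m.$$
For integers $a\in\mathcal R$ and large $k$,
$$\binom{a+1}m\Big/\binom am=1+\frac m{a+1-m}\le1+\frac{4m}k.$$
Since $(4m/k)|N-n_v|\le2$, we obtain $7\le k/m\le\mu\le e^4k/m$.

Let $D$ be the size of the union of these $L$ groups. The items of $S$ contribute $(N+D)/(2k)$ to $\hat P_nx:=n^{-1}\sum_iW_iX_i$. The weight of an item outside $S$ depends only on groups that contain that item, so it involves no group inside $S$. Hence
$$\hat P_nx=\frac D{2k}+Z,\qquad Z\text{ independent of }D.\tag{9}$$

**Fluctuations of $D$.** Given $L$, the groups are independent uniform $m$-subsets of $S$. Thus $\mathbb E[D\mid L]=\psi(L)$, where
$$\psi(l)=N\big(1-(1-m/N)^l\big).$$
One group misses two given items with probability $\frac{(N-m)(N-m-1)}{N(N-1)}\le(1-m/N)^2$. The coverage indicators are therefore nonpositively correlated, and $\operatorname{Var}(D\mid L)\le N\le k$.

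The events $\{L\le\mu\}$ and $\{\mu+\sqrt\mu\le L\le\mu+2\sqrt\mu\}$ each have probability at least an absolute constant $c_1>0$. This follows from the central limit theorem for large $\mu$, and from positivity of the Poisson probabilities on bounded ranges of $\mu\ge7$. Both events imply $L\le2\mu$. Since $m/N\le3m/k\le1/2$, for $l\le2\mu$ we have
$$\psi(l+1)-\psi(l)=m(1-m/N)^l\ge c_2m,\qquad c_2=\exp(-12e^4).$$
The values of $\psi(L)$ on the two events are thus separated by at least $c_2m\sqrt\mu\ge\Delta:=c_2\sqrt{mk}$.

For any real $y$, it follows that $|\psi(L)-y|\ge\Delta/2$ throughout one of the two events. For large $k$, Chebyshev's inequality gives
$$\Pr\big(|D-\psi(L)|>\Delta/4\mid L\big)\le\frac{16}{c_2^2m}\le\frac12.$$
Hence $\Pr(|D-y|\ge\Delta/4)\ge c_1/2$ for every $y$.

**Conclusion.** Use (9) and average over the data and priorities to get $\Pr(|\hat P_nx|\ge\Delta/(8k))\ge c_1/4$. Some fixed realization of the families satisfies the same bound.

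For that realization, $\hat P_n1\le\#\{i:U_i<2p\}/k\le3$ with probability at least $1-2/k$. Finally, $\hat\theta_n=\hat P_nx/\hat P_n1$ and $\Delta/k\ge(c_2/4)V^{1/2}k^{-1/4}$. This proves the theorem for large $k_0$. ∎

## 5 Applications of the asymptotic theory

### 5.1 Thresholds from a VC class

We recover Theorem 10 of [16] in both of its regimes. Its objective class is bounded and has a finite uniform entropy integral, so it is Glivenko–Cantelli. Let $\mathcal T$ be its VC class of thresholds.

In the linear regime, $\pi_i'=F(t(X_i)\mid X_i)\ge\epsilon$ for a random $t\in\mathcal T$. Take $\pi_i=1$ and $\mathcal H=\{x\mapsto F(t(x)\mid x):t\in\mathcal T\}$.

In the sublinear regime, the threshold is $c_nt$, where $c_n\to0$ and $nc_n\to\infty$. As in [16, Theorem 12 and its proof], $F(c_nt(x)\mid x)=c_nw_xt(x)(1+o(1))$ uniformly, with $w_x$ and $t(x)$ bounded away from zero and infinity. Take $\pi_i=c_n$ and $\mathcal H=\{x\mapsto w_xt(x):t\in\mathcal T\}$.

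In each case $\mathcal H$ is obtained from $\mathcal T$ by a fixed continuous nondecreasing map at each $x$. It is therefore a bounded VC-subgraph class, and so is Glivenko–Cantelli under every law. A uniformly bounded, pointwise measurable class on a standard Borel space that is Glivenko–Cantelli under every law has finite brackets under every law [18]; see also [1]. Corollary 6 now gives consistency.

### 5.2 Many overlapping groups

Let the data determine any number of groups that cover the items, such as strata or objectives. Group $g$ assigns weights $w_{gi}\in[1/B,B]$ to its members and keeps the $\kappa_g\ge1$ smallest values of $U_i/w_{gi}$. The union of these samples has the leave-one-out rule
$$\pi_i=\min\Big(1,\ \max_{g\ni i}w_{gi}\tau_{gi}\Big).$$
Here $\tau_{gi}$ is the $\kappa_g$-th smallest value of $U_j/w_{gj}$ over $j\in g\setminus\{i\}$, and is infinite if there are too few values.

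The rule is nondecreasing, so $V=1$. For $K<n$, the event $n\pi_i<K$ forces each group $g\ni i$ to contain $\kappa_g$ priorities below $B^2K/n$. By Markov's inequality,
$$\Pr(n\pi_i<K\mid X_1,\dots,X_n)\le B^2K\min_{g\ni i}\frac{|g|}{n\kappa_g}.$$
Theorem 1 thus applies whenever $\min_{g\ni I}|g|/(n\kappa_g)\xrightarrow{p}0$. For example, one item per group is enough if all groups have size $o(n)$, however they overlap.

The weights need not be uncorrelated. Take three items and two bottom-2 samples, with weights $(2,1,B)$ and $(1,2,B)$. Then $\pi_1=\min(1,2\max(U_2,U_3/B))$, and symmetrically for $\pi_2$. For large $B$,
$$\mathbb E\,W_1W_2\ge\int_{1/B}^{1/4}\int_u^{2u}\frac{dv\,du}{4uv}=\frac{\log2}4\log\frac B4>1.$$
So neither substitutability nor a zero-covariance argument covers these samplers in general.

### 5.3 Learned sampling weights

Suppose item $i$ receives a weight $v_i\in[\alpha,\beta]\subset(0,\infty)$ that is an arbitrary function of the data and of $U_1,\dots,U_{i-1}$. It might come from a model retrained on the current sample. Keep the $k<n$ smallest values of $U_i/v_i$, and let $T$ be the next smallest. The resulting rule $\pi_i'=\min(1,v_iT)$ need be neither monotone nor leave-one-out.

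Let $k\to\infty$. The sequential rule $\pi_i=v_ik/(\beta n)$ is admissible, and $\pi_i'=\min(1,t_n\pi_i)$ with $t_n=\beta nT/k$. We have $U_{(k+1)}/\beta\le T\le U_{(k+1)}/\alpha$ and $nU_{(k+1)}/k\xrightarrow{p}1$. Hence $t_n\in[1/2,2\beta/\alpha]$ with probability tending to one. Corollary 6, applied to a class of constant functions, gives consistency whether or not the learned weights stabilize.

## 6 Future work and conclusion

For leave-one-out rules of bounded forward complexity and nonatomic data, every uniform law of large numbers with an integrable envelope passes to the sample exactly when $n\pi_I$ diverges. The cost of adaptivity is a worst-case error of order $V^{1/2}k^{-1/4}$, in place of $k^{-1/2}$.

By Theorem 8, the Gaussian limits at rate $k^{-1/2}$ that [16] obtains for VC thresholds cannot extend to all monotone rules. We leave open which rules retain that rate, and whether the dependence on $N$ in Theorem 4(a) is optimal.
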